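# Distributed Scheduling Near Capacity: Sharp Delay Laws for Own-Queue Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ statistically identical users with Poisson traffic who share a collision channel. Their rates are Gaussian, modulated by Good–Bad Markov chains, and a user transmits when its rate exceeds a threshold. We study the mean delay at a fraction $1-\varepsilon$ of the best saturated throughput, where $K\to\infty$ and $\varepsilon$ is below a large fixed power of $1/\log K$.

We construct rules, tuned to the load, in which each threshold depends only on the user's own queue. Their delay is asymptotically at most $3.74\ldots\,K/\sqrt{\varepsilon\log K}$ when $\varepsilon\gg K^{-2}\log K$, and at most $(e-\frac12)/\varepsilon$ when $\varepsilon\ll K^{-2}\log K$. For memoryless channels, no controller improves either constant, even if it sees all queues and all past channel states. For channels with memory, the same holds when $K\varepsilon\to\infty$. In both cases, a common fixed threshold has delay $\Omega(K/(\varepsilon\log K))$.

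## I. Introduction

When many devices report to one gateway, collecting their channel and queue states is expensive. Threshold access avoids this cost: a device transmits only when its own channel is unusually good. With permanently backlogged users, it asymptotically retains a fraction $1/e$ of the throughput of centralized scheduling [2], [3].

Shmuel, Cohen and Gurewitz [1] extended this capacity law to Good–Bad channels and gave approximate models for the interacting queues. They observed that the best threshold depends on how many users are backlogged. They kept it fixed, because tracking the users is impractical and hard to analyze. This leaves two questions. What is the smallest delay at which threshold access can deliver its capacity? How much of that performance requires tracking the users?

### A. Main contributions

We answer both questions near capacity, in the ranges below. Let $\varepsilon$ be the relative spare capacity, and let $-a=-2.338\ldots$ be the first zero of the Airy function. Define

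$$
D_1=\frac{e-1/2}{\varepsilon},\qquad
D_2=2e\Big(\frac a3\Big)^{3/2}\frac{K}{\sqrt{\varepsilon\log K}}.
$$

Here $D_1$ is the heavy-traffic delay of a single queue that pools all arrivals and receives all the saturated service. The term $D_2$ is the cost of keeping enough data at each user to exploit multi-user diversity.

Let $K\to\infty$ with $\varepsilon\le(\log K)^{-C_0}$, where $C_0$ is a large absolute constant.

- **Own-queue thresholds** achieve delay at most $(1+o(1))\big(D_1/(1-\eta)+D_2/\sqrt\eta\big)$ for any fixed $\eta\in(0,1)$, over any fixed Good–Bad channel (Theorem 1).
- **Every threshold controller** has delay at least $(1-o(1))\max(D_1,D_2)$, if the channel is memoryless or $K\varepsilon\to\infty$ (Theorem 2).
- **A common fixed threshold** has delay $\Omega(K/(\varepsilon\log K))$ under the same condition (Theorem 3).

Under that condition, tracking the users therefore brings no first-order gain, except possibly when $\varepsilon\asymp K^{-2}\log K$. In that window our bounds differ by a factor below $3.24$.

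The main obstacle is that the channel operates at the peak of its throughput curve. There, nothing pulls a common increase in attempt rates back down. We supply a restoring force by leaving a vanishing fraction of the users uncontrolled. These users also absorb the fluctuations of the total backlog.

Section II describes the model. Section III constructs and analyzes the rules, and Section IV proves the lower bounds. Section V concludes. The Appendix contains the coupling argument.

## II. System Model and Assumptions

Each user has an independent, stationary chain $J_i(t)$. It moves from Good to Bad with probability $\alpha$ and back with probability $\beta$, where $\alpha,\beta\in(0,1)$. Given the states, the rates $C_i(t)$ are independent positive parts of Gaussians with parameters $(\mu_g,\sigma_g)$ or $(\mu_b,\sigma_b)$. Either $\sigma_g>\sigma_b>0$, or $\sigma_g=\sigma_b>0$ and $\mu_g\ge\mu_b$. These parameters are fixed.

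Let $F$ be the stationary law of a rate, and $F_j$ its law given that the previous state was $j$. These are mixtures of the same two laws with positive weights, so they are within constant factors of one another. The channel is *memoryless* if $\alpha+\beta=1$, in which case $F_j=F$.

User $i$ transmits if $C_i(t)>u_i(t)$. Its offered service $S_i(t)$ is $C_i(t)$ if it is the only transmitter, and zero otherwise. Data is divisible, and

$$
Q_i(t+1)=(Q_i(t)-S_i(t))^++A_i(t),\qquad Q(0)=0.
$$

A transmitter that lacks data sends padding.

A *controller* chooses all thresholds from the entire past, including $Q(t)$ and $J(t-1)$. A *local rule* makes $u_i(t)$ a function of $Q_i(t)$ only. The *fixed-threshold algorithm* of [1] uses one common threshold and silences empty users.

For a threshold $u$, put

$$
x=-\log F(u),\qquad r(x)=e^xE[C;C>u],
$$

and define $r_j$ in the same way from $F_j$. Constant thresholds give $ES_i=e^{-\sum_kx_k}r(x_i)$. Differentiation gives $r'=r+u$ and $r''=r+u-F(u)/F'(u)$. We can therefore fix $x_0>0$ such that $r'',r_j''\le-1$ on $(0,x_0]$.

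For large $K$, let $x^*$ be the root of $r'=Kr$ in this interval, and let $u^*$ be its threshold. Put $\lambda^*=Ke^{-Kx^*}r(x^*)$. Lemma 3, applied to the law $F$, shows that $\lambda^*$ is the best saturated throughput of constant thresholds. The Gaussian tail estimate gives $x^*\sim1/K$ and $u^*\sim\sigma_g\sqrt{2\log K}$.

As in [1], a packet fills one slot at the threshold rate. We take this packet as the unit of data, so that $u^*=1$. The arrivals $A_i(t)$ are independent Poisson variables with mean $\lambda/K$, where $\lambda=(1-\varepsilon)\lambda^*$. With $|\cdot|$ the $\ell^1$ norm, the mean delay is defined by Little's formula,

$$
D=\frac1\lambda\limsup_{T\to\infty}\frac1T\sum_{t<T}E|Q(t)|.
$$

Put $\theta=1/(2\log K)$ and $h=\lambda^*/K$. In these units, the Gaussian tail estimate gives the following facts.

- We have $r(x^*)=1/(K-1)$, $\lambda^*\to1/e$ and $EC\to0$.
- The hazard rate at $1+O(\theta)$ is asymptotic to $1/\theta$.
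- For $y\ge0$, $\Pr(C>1+y)=O(e^{-y/(2\theta)}/K)$. In particular, $\max_iC_i$ has uniformly exponential tails.

## III. Performance Analysis

Earlier work on these queues includes mean-field stability for constant attempt probabilities [4], delay formulas for two users [5], [6], and a Markov decision formulation of threshold control [7]. Heavy-traffic resource pooling is known for centralized schedulers [8], [9]. Square-root tradeoffs between efficiency and delay are known for a single link and for centrally controlled downlinks [10], [11].

We borrow several ideas. Small rate adjustments steer the buffers, as in [10]. Users that send padding come from the dominant systems of [12]. The Riccati equation below is familiar from drift control with quadratic cost; see, for example, [13]. We also use the drift method [9], Poisson-equation averaging and synchronous coupling.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix $\eta\in(0,1)$, and let $K\to\infty$ with $0<\varepsilon\le(\log K)^{-C_0}$. There are local rules, with thresholds nonincreasing in the queue length, such that*

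$$
D\le(1+o(1))\Big(\frac{D_1}{1-\eta}+\frac{D_2}{\sqrt\eta}\Big).
$$

*The rules depend on $K$, $\varepsilon$, $\eta$ and the channel parameters.*

Put $R=K/\varepsilon$ and $\Lambda=\log R$. The notation $\tilde O$ hides a power of $\Lambda$ that does not depend on $C_0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(R^{-k})$ for every fixed $k$. A *window* is a period of at most $R^k$ slots, for some fixed $k$. Throughout a window, w.o.p., all rates and all per-slot arrival totals are at most $\Lambda^2$.

### A. The threshold rule

Parametrize a threshold by $\delta$, where $r(x)=(1+\delta)r(x^*)$, and write

$$
K(x-x^*)=\delta+c(\delta).
$$

For $x\le x_0$, the function $c$ is convex, with $c(0)=c'(0)=0$. Moreover,

$$
c''(\delta)=-\frac{Kr''(x)r(x^*)^2}{r'(x)^3}\sim\frac{\theta}{1+\delta}
\quad\text{uniformly for }|\delta|\le\tfrac12. \tag{1}
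$$

Let $\bar\delta$ and $\bar c$ be the averages of $\delta_i$ and $c(\delta_i)$ over all users. Under the stationary channel law, user $i$ is offered mean service $h\mu_i$, where

$$
\mu_i=(1+\delta_i)e^{-\bar\delta-\bar c},\qquad
\ell:=1-\frac1K\sum_i\mu_i\le\bar c+\bar\delta^{\,2}. \tag{2}
$$

Thus $\ell$ is the relative throughput loss. By (1), a common deviation costs a factor of order $\log K$ more than deviations that cancel.

We designate $n=\phi K$ *reservoir users*, who always use $\delta=0$, even when empty. The other users are *regulated* and use a nondecreasing function $\delta(Q_i)$. Let $d=\sup|\delta|$, and let $d'$ be the Lipschitz constant of $\delta$.

**Case 1: $\varepsilon<K^{-8}$.** Take $n=1$ and $m=\varepsilon^{-5/6}$. Let $\delta$ equal $-\varepsilon^{2/3}$ on $[0,m]$ and $\varepsilon^{2/3}$ on $[3m,\infty)$, and be linear in between.

**Case 2: $\varepsilon\ge K^{-8}$.** For $y>0$, define

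$$
\omega(y)=-2\frac{\mathrm{Ai}'(y-a)}{\mathrm{Ai}(y-a)},
\qquad\text{so that}\qquad \omega'-\tfrac12\omega^2=2(a-y). \tag{3}
$$

This function is increasing. It satisfies $\omega\sim-2/y$ at zero, while $\omega\sim2\sqrt y$ and $\omega',\omega''\to0$ at infinity.

Take $\omega(y)+y/\Lambda$ on $[\Lambda^{-12},\infty)$, extend it to the left by its tangent, and translate it to the right by $1/\Lambda$. Call the result $v$. Then

$$
\begin{gathered}
1/\Lambda\le v'=\tilde O(1),\qquad |v''|=\tilde O(1),\qquad
v\le-\Lambda^{12}\ \text{ on }(-\infty,1/\Lambda],\\
v'-\tfrac12v^2\le2(a-y)+O(1/\Lambda).
\end{gathered} \tag{4}
$$

The last inequality follows from (3), because $y\omega(y)$ is bounded below. It only improves as one moves left along the tangent.

Set

$$
n_0=\min(K,\varepsilon^{-1/2}),\qquad n=\lceil Kn_0^{-3/5}\rceil,\qquad Y=n_0^{1/3},
$$

$$
\hat v(y)=v(\min(y,Y)),\qquad \delta(q)=\hat v(q/m)/m.
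$$

The scale $m\asymp\sqrt{\theta/\varepsilon}$ is specified in Lemma 4. We have $d=\tilde O(Y/m)$ and $d'=\tilde O(\varepsilon)$. The constant $C_0$ is chosen so that the fixed powers of $n_0$ below dominate all logarithmic factors.

### B. Averaging the time dependent channel

**Lemma 1.** *Let $f_t=f(Q(t),J(t-1),C(t),A(t))$. Let $f_j(q)$ be its conditional mean given $Q(t)=q$ and $J(t-1)=j$, and let $\bar f(q)$ be the stationary average over $j$. Suppose the conditional second moments are $O(\sigma^2)$, and each $f_j$ is $O(L)$-Lipschitz in $\ell^1$. Then*

$$
f_t-\bar f(Q(t))=Z_t+g_t-g_{t+1}+O\big(L\log K\,|Q(t+1)-Q(t)|\big). \tag{5}
$$

*Here $|g_t|=O(\sigma\log K)$, and the $Z_t$ are martingale differences with conditional variance $O(\sigma^2\log^2K)$.*

*Suppose also that $\sigma\le1$ and $|f|=O(1+|A|+\max_iC_i)$. Then from any initial state, w.o.p., every interval $I$ in a window satisfies*

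$$
\Big|\sum_{t\in I}\big(f_t-\bar f(Q(t))\big)\Big|
\le\Lambda^5\big(1+\sigma\sqrt{|I|}+L|I|\big). \tag{6}
$$

*The same bound holds for $\sum_IZ_t$ with $L=0$.*

*Proof.* Let $\mathsf T$ be the transition operator of $J$, and put $\rho=|1-\alpha-\beta|$. After $k$ steps, the total variation distance from stationarity is at most $K\rho^k$. Hence

$$
g(q,\cdot)=\sum_{k\ge0}\mathsf T^k\big(f_\cdot(q)-\bar f(q)\big)
$$

is $O(\sigma\log K)$ and is $O(L\log K)$-Lipschitz. Equation (5) holds with $g_t=g(Q(t),J(t-1))$ and

$$
Z_t=f_t-f_{J(t-1)}(Q(t))+g(Q(t),J(t))-\mathsf Tg(Q(t),J(t-1)).
$$

Freedman's inequality [14] bounds the probability of a martingale deviation $y$ by $2\exp(-y^2/(2V+2by))$. Here $b$ bounds the increments and $V$ bounds the sum of their conditional variances. Truncate at $b=O(\Lambda^2)$, which has negligible effect on the means, and take a union bound over intervals. ∎

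Let $S^*$ be the service obtained, on the same channel, if every user has threshold $1$. For our rules, Lemma 1 applies as follows.

| $f$ | $\sigma^2$ | $L$ |
|---|---|---|
| $A_i-S_i$ | $1/K$ | $d'/K$ |
| $A_i-S_i$, for a reservoir user | $1/K$ | $d'/K^2$ |
| $S_i-S_i^*$ | $d/K$ | $d'/K$ |
| Sum of $A_i-S_i$ over any set of users | $1$ | $d'/K$ |
| $\sum_i(S_i-S_i^*)$ | $d$ | $d'/K$ |

Indeed, changing $\delta_k$ by $z$ changes that user's decision with probability $O(|z|/K)$. Given such a change, the total service changes by $O(1)$ in mean, and the service of any other specified user changes by $O(1/K)$. The same bounds hold for second moments. For $A_i-S_i^*$ and its sums, $L=0$.

### C. Queueing performance

The next lemma is proved in the Appendix. Let $N$ be the total backlog of the regulated users, and let $H$ be their longest queue.

**Lemma 2.** *There are a constant $k_0$ and a number $N_0\le(1+o(1))D_2/(e\sqrt\eta)$ such that the following holds w.o.p. throughout a window, uniformly in the initial state. First,*

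$$
H(t)\le R^{k_0}+(H(0)-tR^{-k_0})^+. \tag{7}
$$

*Second, for $t\ge R^{k_0}(1+H(0))$, regulated users send no padding, and*

$$
\ell\le(\eta+o(1))\varepsilon,\qquad |N-N_0|=o(D_1+D_2). \tag{8}
$$

We call these later slots *settled*.

*Proof of Theorem 1.*

*Step 1: input to a reservoir user.* Put $W_i(I)=\sum_{t\in I}(A_i(t)-S_i(t))$. On a settled interval, the sum of $W_i$ over regulated users is the change in $N$, which is $o(D_1+D_2)$.

Apply (5) to the sum over all users, whose averaged drift is $-\lambda^*(\varepsilon-\ell)$. Apply it also to the difference between one reservoir user and the reservoir average, whose averaged drift is zero. Note that $\tilde O(d'/K)=o(\varepsilon)$ and $\tilde O(n)=o(D_1+D_2)$. Every reservoir user therefore satisfies, w.o.p.,

$$
W_i(I)\le\frac1n\Big[\sum_IZ_t-(1-\eta-o(1))\lambda^*\varepsilon|I|+o(D_1+D_2)\Big]+\sum_IZ_t^{(i)}. \tag{9}
$$

The differences $Z_t^{(i)}$ have conditional variance $\tilde O(1/K)$, and they vanish if $n=1$.

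When $J$ is stationary, we also have, uniformly in $t$,

$$
EZ_t^2=\lambda+\operatorname{Var}\Big(\sum_iS_i^*\Big)+o(1)=\frac2e-\frac1{e^2}+o(1). \tag{10}
$$

To see this, write $A-S=(A-S^*)-(S-S^*)$. The second part has martingale variance $\tilde O(d)=o(1)$. For the first part, changing one channel state changes $f_j$ by $O(1/K)$. So $f_J$ has variance $O(1/K)$, by the Efron–Stein inequality. Since $\mathsf T$ contracts centered functions in $L^2$ by $\rho$, the corresponding $g$ is $O(K^{-1/2})$ in $L^2$.

*Step 2: a polynomial bound.* Increasing $k_0$ if necessary, (9) and Lemma 1 give

$$
W_i(I)\le R^{k_0}-|I|R^{-2} \tag{11}
$$

on settled intervals. Let $M$ be the longest reservoir queue, and put $X=M+R^{k_0+1}H$. Consider a block of length $T=\lceil R^{2k_0+4}\rceil$, and put $t_1=\min(T,R^{k_0}(1+H(0)))$.

Suppose $M(0)\ge3\Lambda^2T$ or $H(0)\ge T$. Then, w.o.p.,

$$
M(T)-M(0)\le\Lambda^2t_1+2R^{k_0}-(T-t_1)R^{-2}.
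$$

In the first case, queues starting above $\Lambda^2T$ cannot empty, and the others end below $2\Lambda^2T$. In the second case, $t_1=T$.

By (7), $H(T)-H(0)\le R^{k_0}+1-t_1R^{-k_0}$. Hence $X$ has expected block drift at most $-1$ once it exceeds a fixed power of $R$. Its block increments have exponential tails on a polynomial scale.

Expanding the exponential to second order, as in [15], now gives $\sup_tE\exp(X(t)/R^{k_1})\le R^{k_1}$ for some constant $k_1$. Thus, uniformly in time, all queues are polynomially bounded both w.o.p. and in $L^2$.

*Step 3: the sharp bound.* Fix a large time $t$ and look back over a sufficiently long window. By Step 2 and Lemma 2, its second half is settled w.o.p. By (11), the reservoir backlog present at the start of that half is cleared. The queue recursion then gives

$$
Q_i(t)\le\Lambda^2+\max_IW_i(I),
$$

where $I$ ranges over the settled intervals ending at $t$, including the empty one. The exceptional event contributes $o(1)$ to $E|Q(t)|$.

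For martingale differences with $EZ_t^2\le\sigma^2$, consider $B_{t+1}=(B_t+Z_t-b)^+$. Squaring and summing gives Kingman's bound: the upper time average of $EB_t$ is at most $(\sigma^2+b^2)/(2b)$.

Fix a small $\gamma>0$. In (9), assign drift $(1-\eta-2\gamma)\lambda^*\varepsilon$ to $Z$, and drift $\gamma\lambda^*\varepsilon/n$ to each $Z^{(i)}$. By (10), the mean total reservoir backlog is at most

$$
\frac{2/e-1/e^2}{2(1-\eta-2\gamma)\lambda^*\varepsilon}
+\mathbf 1_{\{n>1\}}\tilde O\Big(\frac{n^2}{K\varepsilon}\Big)+o(D_1+D_2).
$$

In Case 2, the middle term is $\tilde O(K^{-1/5}/\varepsilon+K\varepsilon^{-2/5})=o(D_1+D_2)$. Add $N_0$, divide by $\lambda\to1/e$, and let $\gamma\downarrow0$. ∎

## IV. Delay Scaling Law Under Time Dependent Channel

We now compare these rules with arbitrary controllers.

**Theorem 2.** *Let $K\to\infty$ and $\varepsilon\log K\to0$. Suppose the channel is memoryless or $K\varepsilon\to\infty$. Then, uniformly over all controllers,*

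$$
D\ge(1-o(1))\max(D_1,D_2).
$$

**Corollary.** *Under the assumptions of both theorems, let $D^*$ and $D^{\rm loc}$ be the infimal delays of controllers and of local rules. Then*

$$
D^{\rm loc}\sim D^*\sim
\begin{cases}
D_2,&K^2\varepsilon/\log K\to\infty,\\
D_1,&K^2\varepsilon/\log K\to0.
\end{cases}
$$

*Whether or not these limits hold, $\limsup D^{\rm loc}/D^*\le\sqrt3+3/2$.*

The three statements follow by letting $\eta\uparrow1$, letting $\eta\downarrow0$, and taking $\eta=1/3$.

### A. The value of one slot

Suppose a success of user $i$ earns $w_iC_i+\kappa_i$, where $\kappa_i\ge0$ and $\max_i(|w_i-1|+\kappa_i)=o(\theta)$. Put $P=Kr(x^*)=K/(K-1)$ and

$$
\psi_j(w,\kappa)=\max_{0\le x\le x_0}\{wr_j(x)+\kappa(e^x-1)-Px\}.
$$

**Lemma 3.** *Given the previous state vector $j$, any thresholds earn in mean at most*

$$
\Phi_j=P\exp\Big(P^{-1}\sum_i\psi_{j_i}(w_i,\kappa_i)-1\Big).
$$

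*Silent users may be omitted from the sum. Each $\psi_j$ is of order $\theta/K$ and is $O(1/K)$-Lipschitz. The stationary average of $\Phi_j$ is*

$$
\lambda^*\exp\Big(\frac1K\sum_i\Big[w_i-1+(1+o(1))\Big(\kappa_i+\frac{(w_i-1)^2}{2\theta}\Big)\Big]\Big)+O(1/K). \tag{12}
$$

*The last error is absent for memoryless channels.*

*Proof.* Let $\mathcal V$ be the maximal mean earning. If a maximizer has some $x_i>x_0$, then

$$
\mathcal V\le O(EC+\kappa_i)+e^{-x_0}\mathcal V.
$$

In that case $\mathcal V=o(1)<\Phi_j$. Otherwise, put $X=\sum_ix_i$. Then $\mathcal V\le e^{-X}(PX+\sum_i\psi_{j_i})\le\Phi_j$, because $ze^{-z}\le1/e$.

The objective defining $\psi_j$ is concave for large $K$. Its $x$-derivative is negative at the threshold $1-\theta$. So its maximizer has $x=O(1/K)$. This proves the Lipschitz bound and gives

$$
\psi_j=E_j(wC+\kappa-P)^++O(K^{-2})\asymp\theta/K.
$$

The main term is linear in the law. Define $\psi$ using $F$ in place of $F_j$. Independence of the states shows that the average of $\Phi_j$ is $P\exp(\sum_i\psi(w_i,\kappa_i)/P-1)+O(1/K)$, with no error if $F_j=F$.

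Finally, $\psi(1,0)=r(x^*)-Px^*$, and

$$
\frac{\psi(w,\kappa)-\psi(1,0)}{r(x^*)}
=\max_\delta\Big\{(w-1)(1+\delta)+\kappa\frac{e^x-1}{r(x^*)}-c(\delta)\Big\}.
$$

By (1) and convexity, the maximizer has $\delta=o(1)$. Expanding there gives (12). ∎

### B. Arbitrary controllers

*Proof of Theorem 2.* We may assume $D<\infty$. Then $E|Q(T)|$ is bounded along a sequence $T\to\infty$. Write $\bar E$ for time-averaged expectation along a subsequence on which the averages used below converge. Every Lipschitz function of $Q$ has zero average drift.

*The bound $D_2$.* Fix $\gamma>0$. Choose a nondecreasing function $v_0$ on $\mathbb R$, bounded together with two derivatives, such that

$$
v_0'-\tfrac12v_0^2\ge2(a-y)-3\gamma\qquad(y\ge0). \tag{13}
$$

By (3), we may take $\omega(y+\gamma)$ until it is positive and its derivative remains below $\gamma$, and then flatten it from below. Extend it boundedly to $y<0$.

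Put $m=\sqrt{2a\theta/(3\varepsilon)}$, so that $m\to\infty$. Use the increasing test function

$$
\Psi(q)=\sum_i\Big(q_i+\theta\int_0^{q_i/m}v_0(y)\,dy\Big).
$$

With $y_i=Q_i/m$, set

$$
\kappa_i=\frac{\theta v_0'(y_i)}{2m^2},\qquad
w_i=1+\frac{\theta v_0(y_i)}m-2\kappa_i.
$$

We have $\Psi(Q(t+1))\ge\Psi(Q+A-S)$ and $S_i^2\ge2S_i-\mathbf 1_{\{i\text{ succeeds}\}}$. Taylor's formula and Lemma 3 bound the conditional drift below by

$$
\frac\lambda K\sum_i\Big(1+\frac{\theta v_0(y_i)}m+\kappa_i\Big)
-\Phi_{J(t-1)}-O\Big(\frac{\theta}{m^3}+\frac{\theta}{Km^2}\Big).
$$

The last error is $o(\varepsilon)$. As a function of $Q$, $\Phi_j$ is $O(\varepsilon/K)$-Lipschitz. By (5), replacing it by (12) changes its time average by $o(\varepsilon)$.

The exponent in (12) is $O(\theta/m)$, whose square is $o(\varepsilon)$. The error $O(1/K)$ is absent or is $o(\varepsilon)$. Hence

$$
0\ge-\varepsilon+\frac{\theta}{m^2K}\sum_i\bar E\big[v_0'(y_i)-\tfrac12v_0(y_i)^2\big]-o(\varepsilon).
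$$

By (13),

$$
\frac{\bar E|Q|}{K}\ge m\Big(a-\frac{3\gamma}2-\frac{m^2\varepsilon}{2\theta}-o(1)\Big)
=m\Big(\frac{2a}3-\frac{3\gamma}2-o(1)\Big).
$$

Multiply by $K/\lambda$ and let $\gamma\downarrow0$ to obtain $D_2$.

*The bound $D_1$.* If $K\varepsilon\to\infty$, then $D_1=o(D_2)$. So assume the channel is memoryless. Let $B$ be the amount of data leaving in a slot. Its conditional mean is at most $\lambda^*$, and $\bar EB=\lambda$.

In a slot with $\max_ix_i>\gamma$, that conditional mean is at most $e^{-\gamma}\lambda^*+o(1)$. Such slots therefore have frequency $o(1)$. In other slots, the success probability is

$$
e^{-\sum_i x_i}\sum_i(e^{x_i}-1)\le e^{\gamma-1}.
$$

Since $\gamma$ is arbitrary, Cauchy–Schwarz gives $\bar EB^2\ge1/e-o(1)$. Consequently,

$$
\bar E(|A|-B)^2=\lambda-\lambda^2+\bar EB^2\ge2/e-1/e^2-o(1).
$$

The conditional drift of $|Q|$ is at least $-\lambda^*\varepsilon$. Apply the drift identity to $|Q|^2$, continued linearly above a level that then tends to infinity. This gives $2\lambda^*\varepsilon\,\bar E|Q|\ge\bar E(|A|-B)^2$, which proves the bound $D_1$. ∎

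### C. A fixed threshold

**Theorem 3.** *Under the assumptions of Theorem 2, the fixed-threshold algorithm has $D=\Omega(K/(\varepsilon\log K))$, whatever threshold it uses.*

*Proof.* Assume $D<\infty$. Let $I_0$ be the number of empty users, and let $U$ be the padding in successful transmissions. Omit the silent users in Lemma 3, with $w_i=1$ and $\kappa_i=0$. For some constant $c_1>0$,

$$
\lambda+\bar EU+c_1\theta\,\bar EI_0/K\le\lambda^*+o(\varepsilon).
$$

Thus $\bar EU=O(\varepsilon)$ and $\bar EI_0/K=O(\varepsilon/\theta)=o(1)$. Most slots have at least $K/2$ backlogged users, and the throughput is bounded below. So the exceedance probability is $O(1/K)$.

Let $S^{\rm sat}$ be the saturated service at this threshold. Actual departures differ from it only through padding, or when an empty user exceeds the threshold. Their mean $\ell^1$ difference per slot is therefore $O(\varepsilon/\theta)$.

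Over $T\ge3K$ slots, a user's arrivals are Poisson and independent of $S^{\rm sat}$. Their expected absolute difference from its saturated service is thus $\Omega(\sqrt{T/K})$. Summing over users and averaging over starting times gives

$$
2\bar E|Q|\ge c_2\sqrt{KT}-O(T\varepsilon/\theta)
$$

for a constant $c_2>0$. Take $T$ to be a small constant times $K(\theta/\varepsilon)^2$. ∎

## V. Conclusion

Under the assumptions of the Corollary, the minimal delay of threshold access follows two laws: a square-root law with an Airy constant, and a pooled law independent of the number of users. Own-queue thresholds attain both, whereas a common fixed threshold misses them by an unbounded factor.

The rules need to know the load, and they favor mean delay over equal treatment of users. The constant $C_0$ is large, so the results give no guarantee for small networks. We have not determined the exact constant when $\varepsilon\asymp K^{-2}\log K$. For channels with memory and $\varepsilon=O(1/K)$, Theorem 1 holds but we have no matching lower bound.

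## Appendix: Proof of Lemma 2

### A. Barriers

We use a deterministic observation. Let $b\le1\le L$. Suppose a sequence $X(t)$ has drift at most $-b/K$ above a level $X_0$, and overshoots $X_0$ by $O(L)$ when crossing it. Suppose its noise sums over intervals $I$ are at most $L(1+\sqrt{|I|/K})+b|I|/(4K)$. Then

$$
X(t)\le\max\{X_0,\ X(0)-bt/(2K)\}+O(L^2/b). \tag{14}
$$

To prove this, sum from the last crossing, or from time zero, and use $L\sqrt z\le bz/4+L^2/b$. The mirrored statement gives a lower barrier.

Let $d_+$ be the largest value of $\delta$. In both cases, $d_+=o(\phi)$. By (2), a user with $\delta_i=d_+$ has

$$
\log\mu_i\ge\log(1+d_+)-(1-\phi)(d_++c(d_+))\ge\phi d_+/2.
$$

Also $\tilde O(d')=o(\phi d_+)$. Thus (6) and (14) prove (7), with overshoot $\tilde O(1/(\phi d_+))$.

In Case 1, this overshoot is $\tilde O(K\varepsilon^{-2/3})=o(m)$. A user below $m$ has $\mu_i\le e^{-\phi d}$, and $\phi d\gg\varepsilon$, so a lower barrier applies too. After the stated settling time, all regulated queues lie in $[m/2,4m]$. They send no padding, $N=o(1/\varepsilon)$, and $\ell=O(d^2)=o(\varepsilon)$. This proves Case 1, with $N_0=0$.

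In Case 2, the overshoot is $m\tilde O(n_0^{4/15})=o(mY)$. After a time polynomial in $R$ and linear in $H(0)$, all regulated users therefore satisfy

$$
0\le y_i:=Q_i/m\le2Y. \tag{15}
$$

The rest of the Appendix treats Case 2. Brackets $\langle\cdot\rangle$ denote averages over regulated users, and $\|z\|^2=\langle z^2\rangle$. A superscript $+$ now denotes the value in the next slot. Put $s=h/m^2$.

### B. A reference system

Define

$$
p_i^+=p_i-sv(p_i)+\zeta_i^*,\qquad
\zeta_i^*=(A_i-S_i^*+\varepsilon h)/m.
$$

By (4), the map $p\mapsto p-sv(p)$ is increasing and contracts by $1-s/\Lambda$. Iteration from the infinite past gives a stationary solution. It is polynomially bounded w.o.p. and in every fixed moment, and it is continuous in $m$ in $L^2$. Write $p$ for any one coordinate.

**Lemma 4.** *Put $m_*=\sqrt{\theta/(\eta\varepsilon)}$. There is $m\in[m_*/10,10m_*]$ for which*

$$
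\frac{\theta Ev(p)^2}{2m^2}\le\eta\varepsilon,\qquad
mEp\le\big((2a/3)^{3/2}+o(1)\big)m_*. \tag{16}
$$

*Moreover, $Ev(p)=0$. Throughout a window, w.o.p.,*

$$
\frac1{2\Lambda}\le p_i\le\tilde O(1),\qquad
\langle f(p)\rangle-Ef(p)=\tilde O(K^{-1/2})
\quad\text{for }f\in\{\mathrm{id},v,v^2\}. \tag{17}
$$

*Proof.* All estimates are uniform in $m$. Stationarity gives $Ev(p)=0$. The bounds on $p_i$ follow from (6) and (14), applied to $mp_i$ over a long preceding window. For the lower bound, take $L=\Lambda^5$ and $b=\lambda^*\Lambda^{12}/m$. The resulting undershoot of $p_i$ below $1/\Lambda$ is $O(\Lambda^{-2})$.

For concentration, first truncate $v^2$ outside this range, so that $f$ is $\tilde O(1)$-Lipschitz. A unit $\ell^1$ change in $A-S^*$, made $k$ slots ago, changes $\langle f(p)\rangle$ by at most

$$
c_k=\tilde O(1/(Km))(1-s/\Lambda)^k.
$$

Expose the slots in order. If one slot is resampled, the two futures can be coupled so that their inputs $l$ slots later differ with probability at most $K\rho^{l-1}$. The corresponding Doob martingale difference therefore has $L^q$ norm $O(c_k(q+\Lambda))$.

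Burkholder's inequality bounds the $L^q$ norm of a martingale by $O(q)$ times the square root of the sum of the squared norms of its differences. Since $\sum_kc_k^2=\tilde O(1/K)$, taking $q=\Lambda^2$ proves (17).

Next, apply stationarity to a primitive of $v$. We have $E|p^+-p|=\tilde O(1/(Km))$ and $E|p^+-p|^3=\tilde O(s/m)$. To remove correlations with the channel, apply (5), with $L=0$ and $\sigma^2=1/K$, to $m\zeta^*$ and its square. For $b=v$ or $b=v'$, stationarity gives

$$
E[b(p)(g_t-g_{t+1})]=E[g_{t+1}(b(p^+)-b(p))]=\tilde O(K^{-3/2}/m).
$$

Since $E(m\zeta^*)^2=(2+o(1))h$, Taylor's formula yields

$$
Ev(p)^2=(1+o(1))Ev'(p)+o(1).
$$

Together with (4) and $Ep\ge0$, this implies

$$
Ep+\tfrac14Ev(p)^2\le a+o(1). \tag{18}
$$

Choose the smallest $m$ in the stated interval with $Ev(p)^2\le2m^2/m_*^2$. The right endpoint qualifies, by (18). This choice gives the first inequality in (16).

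If $m$ is the left endpoint, then $mEp\le(a+o(1))m_*/10$, which suffices. Otherwise equality holds by continuity, and

$$
mEp\le m\Big(a-\frac{m^2}{2m_*^2}+o(1)\Big)\le\big((2a/3)^{3/2}+o(1)\big)m_*.
$$

This proves the second inequality. ∎

### C. The queues follow the reference system

From any initial state, the channel couples with a stationary copy within $\Lambda^2$ slots, w.o.p. We start after this coupling, and after (15) holds. Put $\iota=n_0^{-1/20}$ and

$$
\zeta_i=\big(A_i-S_i-h(1-\varepsilon-\mu_i)\big)/m.
$$

With $U_i\ge0$ denoting unused offered service, the regulated queues satisfy

$$
y_i^+=y_i+\zeta_i+s\big[-\hat v(y_i)+(1-\phi)\langle\hat v(y)\rangle+\chi_i\big]+U_i/m. \tag{19}
$$

Here $\chi_i$ is the linearization error. By (2), $|\chi_i|=O(m\varepsilon+md^2)$, and

$$
\langle\chi\rangle/m
=1-\varepsilon+\phi\langle\delta\rangle-(1+\langle\delta\rangle)e^{-(1-\phi)\langle\delta\rangle-\bar c}.
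$$

This expression lies between $-\varepsilon-\phi^2d^2$ and $O(\langle\delta^2\rangle)$. The lower bound uses $1+z\le e^z$. Our parameters give

$$
md^2=\tilde O(n_0^{-1/3}),\qquad
d/\phi=\tilde O(n_0^{-1/15}),\qquad
m\varepsilon/\phi=\tilde O(n_0^{-2/5}).
$$

Therefore

$$
|\chi_i|\le\iota,\qquad
-\iota\phi\le\langle\chi\rangle\le\iota\phi\langle|\hat v(y)|\rangle. \tag{20}
$$

Filter the noises, starting from zero:

$$
b_i^+=(1-s)b_i+\zeta_i-\zeta_i^*,\qquad
b_0^+=(1-\phi s)b_0+\langle\zeta\rangle.
$$

Summation by parts and (6) give, w.o.p.,

$$
|b_i|=\tilde O(\sqrt d+1/m)\le\iota,\qquad
|b_0|=\tilde O((K\phi)^{-1/2})\le\iota.
$$

The remaining argument is deterministic, on these events and the event (17).

**Claim.** *Let $y$ solve (19) with this noise and with $U=0$, starting in $[0,2Y]$ in every coordinate. Suppose that $y_i\le2Y$, $|\chi_i|\le3\iota$ and $|\langle\chi\rangle|\le\iota\phi(1+\langle|\hat v(y)|\rangle)$. Then, after polynomially many slots, $\max_i|y_i-p_i|=\tilde O(\iota)$.*

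*Proof.* By (4) and (17),

$$
\hat v(y_i)-v(p_i)=k_i(y_i-p_i),\qquad 1/(4\Lambda)\le k_i=\tilde O(1).
$$

Define

$$
X_i=y_i-p_i-b_i,\qquad X^\perp=X-\langle X\rangle,\qquad
X_0=\langle y\rangle-Ep-b_0,\qquad \Delta=X^\perp+X_0.
$$

Then $\Delta_i=y_i-p_i+O(\iota)$. Writing $k\Delta$ for the coordinatewise product, the recursions give

$$
\begin{aligned}
(X^\perp)^+&=X^\perp-s(k\Delta)^\perp+s\tilde O(\iota),\\
X_0^+&=X_0-s\phi\big[\langle k\Delta\rangle+\tilde O(\iota)(1+\|\Delta\|)\big].
\end{aligned} \tag{21}
$$

For $\mathcal E=\|X^\perp\|^2+X_0^2/\phi$, the leading terms combine into $-2s\langle k\Delta^2\rangle$. Young's inequality absorbs the errors and gives

$$
\mathcal E^+-\mathcal E
\le-\frac{s}{4\Lambda}\|\Delta\|^2+s\tilde O(\iota^2)
\le-\frac{s\phi}{4\Lambda}\mathcal E+s\tilde O(\iota^2).
$$

After polynomial time, $\mathcal E=\tilde O(\iota^2/\phi)$, so $|X_0|=\tilde O(\iota)$. The first line of (21) then contracts $\|X^\perp\|$ to $\tilde O(\iota)$.

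It follows that $\langle\hat v(y)\rangle=\tilde O(\iota)$. Each coordinate now satisfies $X_i^+=(1-sk_i)X_i+s\tilde O(\iota)$, which proves the Claim. ∎

It remains to remove $U$. Let $y'$ start at the actual queue vector and solve (19) with the same $\zeta$, with $U=0$, and with

$$
\chi_i'=\chi_i-\langle\chi\rangle-\iota\phi\le\chi_i.
$$

For given noise and errors, the update in (19) preserves coordinatewise order. Hence $y'\le y\le2Y$, and the Claim applies to $y'$. After polynomial time,

$$
Q_i\ge m(p_i-\tilde O(\iota))\ge m/(3\Lambda)>\Lambda^2.
$$

From then on, the regulated users send no padding. By (20), the Claim applies to the actual queues as well.

Finally, (17) gives $\bar\delta=\tilde O(\iota/m)$ and $\langle v(y)^2\rangle=Ev(p)^2+\tilde O(\iota)$. By (1), (2) and (16),

$$
\ell\le(1+o(1))\frac{\theta\,(Ev(p)^2+\tilde O(\iota))}{2m^2}+\tilde O(\iota^2/m^2)
\le(\eta+o(1))\varepsilon.
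$$

Take $N_0=(K-n)mEp$. Then $|N-N_0|=Km\tilde O(\iota)=o(D_2)$, and (16) gives $N_0\le(1+o(1))D_2/(e\sqrt\eta)$. This proves Lemma 2. ∎
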